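# A Short Proof of the Limit Theory for Fixed Effects Estimators in Unbalanced Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czarnowske and Stammann (2026) derive the limiting distribution of two-way fixed effects M-estimators in unbalanced panels with predetermined regressors and selection. We give a short proof of their theorem. We linearize the first-order conditions at an explicit point built from the row and column sums of the scores. In suitable coordinates, the gradient at this point is bounded in probability and the Hessian is close to a block-diagonal matrix. One convexity argument and one application of the mean value theorem then give existence, local uniqueness, rates, and the bias. The proof needs no profiling, no Legendre transform, and no expansion of an inverse Hessian. It also covers the debiased estimator, with weaker moment, mixing, and bandwidth conditions.

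## 1 Introduction

Estimating unit and period effects shifts the limiting distribution of the remaining parameters in a nonlinear panel model. Czarnowske and Stammann (2026), henceforth CS, determine this shift when observations are missing and selection may react to past outcomes. Their bias formula can be guessed from a second-order Taylor expansion. Justifying the guess is much harder, because the number of estimated effects grows with the sample.

CS follow the method of Fernández-Val and Weidner (2016). They construct the profiled effects by a contraction argument, apply a Legendre transform, and expand the profile score into sixteen terms and the effects into five. The terms involve the inverse of a random Hessian. They are controlled by a seventeen-part lemma that uses several operator norms, interpolation, and Neumann series.

We avoid these steps by moving the point of expansion. After rescaling the parameters so that the Hessian is of order one, the estimator lies at a distance of order $\sqrt{N+T}$ from the truth. A linearization at the truth is therefore too crude. However, the estimator lies at distance $O_p(1)$ from a *pilot point*, at which each effect is moved by its own score sum divided by its own expected curvature. Linearizing there requires only that the Hessian be consistent in spectral norm, as in a problem of fixed dimension. The bias comes from the gradient at the pilot point, which is an explicit function of the data.

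We prove Theorems 3.1 and 3.2 of CS in full, including the existence and local uniqueness of the estimator for nonconvex criteria. Beyond elementary facts, we use Davydov's covariance inequality, Burkholder's inequality, and Lyapunov's central limit theorem.

**Related literature.** The biases studied here go back to Neyman and Scott (1948) and Nickell (1981). Hahn and Newey (2004) and Hahn and Kuersteiner (2011) treat nonlinear one-way models, and Fernández-Val and Weidner (2016) treat two-way models. Fernández-Val and Weidner (2018) give bias formulas for unbalanced panels. Leng, Mao, and Sun (2023) and Czarnowske and Stammann (2025) develop expansions for richer forms of heterogeneity. Chiang, Galvao, Wei, and Wu (2026) also combine an explicit approximation of the fitted effects with convexity. They study quantile regression in balanced panels without serial dependence, work with the profiled criterion, and obtain the bias by duality.

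The ingredients of our argument are known. The pilot point is the leading term in the expansions of the effects in Fernández-Val and Weidner (2016) and CS. Related diagonal approximations appear in Simons and Yao (1999) and Jochmans and Weidner (2019). Our coordinates are orthogonal at the truth in the sense of Cox and Reid (1987) and Lancaster (2002). Linearizing at a preliminary value is the idea behind the one-step estimator of Le Cam (1956), and trapping a solution in a ball is standard in growing dimension (see Portnoy 1988). We also borrow three elementary calculations from CS, which we identify and prove where they occur. Our contribution is to use the pilot point as the centre of a joint linearization in all parameters, which makes the higher-order expansion of the estimator unnecessary.

**Outline.** Section 2 describes the setting. Section 3 states the assumptions and theorems, and Section 4 concludes. Appendix A proves the theorems from three propositions. Appendices B–F state and prove these propositions and the bounds behind them.

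**Notation.** The unobserved effects and initial conditions generate the sigma-algebra $\Phi$. A superscript $\Phi$ indicates conditioning on it, and wpa1 means with probability approaching one. Let $n:=\sqrt{NT}$ and $L:=N+T$. We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_p$ for the vector $p$-norm, and $\|Y\|_p:=(\mathbb E^\Phi|Y|^p)^{1/p}$. For an array $A=(A_{it})$, let

$$
\bar A_{it}:=\mathbb E^\Phi[A_{it}],\qquad \tilde A_{it}:=A_{it}-\bar A_{it},\qquad A_{i+}:=\sum_{t=1}^TA_{it},\qquad A_{+t}:=\sum_{i=1}^NA_{it}.
$$

Products of arrays are taken cell by cell.

## 2 Model and Estimator

The setting is that of CS. Cell $(i,t)$ has an outcome $y_{it}$ and regressors $x_{it}\in\mathbb R^K$, with $K$ fixed. It is observed if $s_{it}=d_{it}r_{it}$ equals one. The design indicator $d_{it}$ is $\Phi$-measurable, while the response indicator $r_{it}$ may be random given $\Phi$. Put

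$$
z_{it}:=(y_{it},x_{it}',r_{it})',\qquad \mathcal G_i^t:=\sigma(z_{it'}:t'\le t,\ d_{it'}=1),\qquad \mathcal C_i^t:=\mathcal G_i^{t-1}\vee\sigma(x_{it},r_{it}).
$$

For $\phi=(\alpha',\gamma')'\in\mathbb R^L$, let $\mu_{it}(\phi):=\alpha_i+\gamma_t$. The model is

$$
\mathbb E^\Phi[y_{it}\mid\mathcal C_i^t]=g(\pi_{it}^0)\quad\text{on }\{s_{it}=1\},\qquad \pi^0_{it}:=x_{it}'\beta^0+\mu_{it}(\phi^0), \tag{2.1}
$$

with a known link $g$. The criterion $\psi$ satisfies

$$
\partial_\pi\psi(y,\pi)=w(\pi)\{g(\pi)-y\} \tag{2.2}
$$

for a known weight $w$. Let $v\in\mathbb R^L$ have $N$ entries $1$ followed by $T$ entries $-1$, so that $\mu_{it}(v)=0$. The objective function is

$$
\mathcal L_{NT}(\beta,\phi):=\frac1n\Big\{\sum_{i,t}s_{it}\,\psi\big(y_{it},x_{it}'\beta+\mu_{it}(\phi)\big)+\frac12(v'\phi)^2\Big\}.
$$

It need not be convex. The estimator $(\hat\beta,\hat\phi)$ is its local minimizer near the truth. We measure nearness by the sets

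$$
\mathfrak N(\rho):=\{(\beta,\phi):|\beta-\beta^0|\le\rho,\ |\phi-\phi^0|_\infty\le\rho\}.
$$

## 3 Asymptotic Theory

### 3.1 Assumptions

Let $u_{it}$, $H_{it}$, and $G_{it}$ denote $s_{it}\,\partial_\pi^j\psi(y_{it},\pi_{it}^0)$ for $j=1,2,3$, respectively. Let $\psi^{(j)}_{\mathcal C}(\pi):=\partial_\pi^j\psi(y,\pi)|_{y=g(\pi)}$, and set $H^{\mathcal C}_{it}:=s_{it}\psi_{\mathcal C}^{(2)}(\pi^0_{it})$ and $G^{\mathcal C}_{it}:=s_{it}\psi_{\mathcal C}^{(3)}(\pi^0_{it})$. The derivatives of $\psi$ are affine in $y$, so (2.1) and (2.2) give

$$
\mathbb E^\Phi[u_{it}\mid\mathcal C_i^t]=0,\qquad \mathbb E^\Phi[H_{it}\mid\mathcal C_i^t]=H^{\mathcal C}_{it},\qquad \mathbb E^\Phi[G_{it}\mid\mathcal C_i^t]=G^{\mathcal C}_{it}. \tag{3.1}
$$

In particular, $\bar H=\bar H^{\mathcal C}$. For $k\le K$, define

$$
\xi_k^0:=\underset{\xi\in\mathbb R^L}{\arg\min}\ \sum_{i,t:\,d_{it}=1}\bar H_{it}\Big(\frac{\mathbb E^\Phi[H^{\mathcal C}_{it}x_{it,k}]}{\bar H_{it}}-\mu_{it}(\xi)\Big)^2+\frac12(v'\xi)^2. \tag{3.2}
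$$

Let $\Xi:=(\xi_1^0,\dots,\xi_K^0)$ and $\ddot x_{it,k}:=x_{it,k}-\mu_{it}(\xi_k^0)$. Finally, let

$$
\overline W:=\frac1{NT}\sum_{i,t}\mathbb E^\Phi[H^{\mathcal C}_{it}\ddot x_{it}\ddot x_{it}'],\qquad \overline\Sigma:=\frac1{NT}\sum_{i,t}\mathbb E^\Phi[u_{it}^2\ddot x_{it}\ddot x_{it}'].
$$

**Assumption 3.1 (Sampling and Regularity Conditions).** *The following hold almost surely, with bounds that are uniform over $i,t,N,T$.*

*(a) Asymptotics: $N,T\to\infty$ and $N/T\to\tau\in(0,\infty)$.*

*(b) Sampling: Given $\Phi$, the sequences $\{z_{it}:d_{it}=1\}$ are independent across $i$. Their strong mixing coefficients, with lags counted in calendar time, satisfy $\sup_i a_i(m)=O(m^{-\varphi})$ for some $\varphi>6$.*

*(c) Model: (2.1) and (2.2) hold, and $v'\phi^0=0$.*

*(d) Smoothness and Moments: There is $\varepsilon_0>0$ such that the following holds whenever $d_{it}=1$, for $(\beta,\mu)$ in the $\varepsilon_0$-neighbourhood of $(\beta^0,\mu_{it}(\phi^0))$. The function $\psi(y_{it},x_{it}'\beta+\mu)$ is $C^4$, and $\psi^{(j)}_{\mathcal C}(x_{it}'\beta+\mu)$ is $C^1$ for $j=2,3$. An envelope $\Psi_{it}=\Psi(y_{it},x_{it})$ with bounded $\|\Psi_{it}\|_6$ dominates, in absolute value,*

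- *the elements of $x_{it}$;*
- *the partial derivatives of $\psi(y_{it},x_{it}'\beta+\mu)$ in $(\beta,\mu)$ of orders one to four;*
- *the functions $\psi^{(j)}_{\mathcal C}(x_{it}'\beta+\mu)$ and $x_{it,k}\psi^{(j)}_{\mathcal C}(x_{it}'\beta+\mu)$, $j=2,3$, and their first partial derivatives.*

*(e) Convexity and Non-Degeneracy: For positive constants $c_H,c_W,c_V$, we have $\bar H_{it}\ge c_Hd_{it}$, $\lambda_{\min}(\overline W)\ge c_W$, and $\mathbb E^\Phi[u_{it}^2\mid\mathcal C_i^t]\ge c_VH^{\mathcal C}_{it}$.*

*(f) Design: For positive constants $c_U,c_O,c_\lambda$, we have $d_{i+}\ge c_UT$, $d_{+t}\ge c_ON$, and $\lambda_2(I_L-\mathcal D^{-1/2}\mathbb A\mathcal D^{-1/2})\ge c_\lambda$. Here $\lambda_2$ is the second-smallest eigenvalue, and $\mathbb A$ and $\mathcal D$ are the adjacency and degree matrices of the graph that joins unit $i$ to period $t$ when $d_{it}=1$.*

**Remark 3.1 (Assumption 3.1).** This is Assumption 3.1 of CS with two exponents relaxed. They require $\delta=2\kappa+\nu$ moments and $\varphi>\delta(\delta-\nu)/(2\nu)$, for an integer $\kappa\ge3$ and $\nu\in(0,1)$. These conditions imply $\delta>6$ and $\varphi>18$, so their assumption implies ours.

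### 3.2 Asymptotic Distribution

We use the coordinates $\theta=(b',\zeta')'\in\mathbb R^{K+L}$ given by

$$
\beta=\beta^0+\frac bn,\qquad \phi=\phi^0+\frac{\zeta}{\sqrt n}-\frac{\Xi b}{n},\qquad F(\theta):=n\,\mathcal L_{NT}(\beta,\phi). \tag{3.3}
$$

The term $\Xi b/n$ makes the expected Hessian of $F$ at zero block diagonal. The pilot point is $(\beta^0,\phi^0+\check\phi)$, where $\check\phi:=(\check\alpha',\check\gamma')'$ and

$$
\check\alpha_i:=-\frac{u_{i+}}{\bar H_{i+}},\qquad \check\gamma_t:=-\frac{u_{+t}}{\bar H_{+t}}. \tag{3.4}
$$

Its coordinates are $\check\theta:=(0',\sqrt n\,\check\phi')'$. This choice cancels the leading term in the score of every effect. It reduces the norm of the gradient of $F$ from order $\sqrt n$ to order one.

To state the bias, define

$$
\Gamma(f_1,f_2,f_3,f_4):=-\frac{f_1}{f_4}+\frac{f_2f_3}{2f_4^2},\qquad M_{it}:=\big(\ddot x_{it}H_{it}u_{it},\ \ddot x_{it}G^{\mathcal C}_{it},\ u_{it}^2,\ H^{\mathcal C}_{it}\big).
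$$

For a lag $m\ge1$, let $\Lambda^m_{it}:=\ddot x_{it}H^{\mathcal C}_{it}u_{i(t-m)}$ if $t>m$, and zero otherwise. The bias terms of CS are $\overline B_\alpha:=\overline B^\bullet_\alpha+\overline B^\star_\alpha$ and $\overline B_\gamma$, where

$$
\overline B_\alpha^\bullet:=\frac1N\sum_i\Gamma(\bar M_{i+}),\qquad \overline B_\alpha^\star:=-\frac1N\sum_i\frac{\sum_{m=1}^{T-1}\bar\Lambda^m_{i+}}{\bar H_{i+}},\qquad \overline B_\gamma:=\frac1T\sum_t\Gamma(\bar M_{+t}).
$$

The term $\overline B^\star_\alpha$ is the feedback bias. Let $U:=n^{-1}\sum_{i,t}\ddot x_{it}u_{it}$.

**Theorem 3.1 (Asymptotic Distribution of $\hat\beta$).** *Let Assumption 3.1 hold. There is a $\Phi$-measurable $\rho_0>0$, not depending on $N,T$, such that wpa1 $\mathcal L_{NT}$ has exactly one local minimizer $(\hat\beta,\hat\phi)$ in $\mathfrak N(\rho_0)$. It satisfies*

$$
|\hat\beta-\beta^0|=O_p(n^{-1}),\qquad |\hat\phi-\phi^0|_q=O_p(n^{1/q-1/2})\quad(2\le q\le6), \tag{3.5}
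$$

*and*

$$
\sqrt{NT}(\hat\beta-\beta^0)=-\overline W^{-1}\Big(U+\sqrt{N/T}\,\overline B_\alpha+\sqrt{T/N}\,\overline B_\gamma\Big)+O_p(n^{-1/4}). \tag{3.6}
$$

*Suppose that $\overline W,\overline\Sigma,\overline B_\alpha,\overline B_\gamma$ have non-random probability limits, marked by the subscript $\infty$. Then*

$$
\sqrt{NT}(\hat\beta-\beta^0)\xrightarrow{d}\mathcal N\Big(-\tau^{1/2}\overline W_\infty^{-1}\overline B_{\alpha,\infty}-\tau^{-1/2}\overline W_\infty^{-1}\overline B_{\gamma,\infty},\ \overline W_\infty^{-1}\overline\Sigma_\infty\overline W_\infty^{-1}\Big).
$$

See Appendix A for the proof.

**Remark 3.2 (Theorem 3.1).** CS select the local minimizer in the set $\{|\beta-\beta^0|\le\varepsilon,\ |\phi-\phi^0|_q\le\eta\}$, where $\varepsilon\asymp n^{-3/(2\kappa)}$, $\eta\asymp n^{-1/(2\kappa)}$, and $3\le\kappa<q\le2\kappa$. This set eventually lies in $\mathfrak N(\rho_0)$. It also contains our minimizer wpa1. Indeed, $n^{-1}=o(\varepsilon)$, and (3.5) gives

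$$
|\hat\phi-\phi^0|_q\le|\hat\phi-\phi^0|_{\min(q,6)}=o_p(n^{-1/6})=o_p(\eta).
$$

The two definitions of the estimator therefore agree wpa1.

### 3.3 Bias Correction

A hat on $u$, $H$, $H^{\mathcal C}$, or $G^{\mathcal C}$ denotes evaluation at $(\hat\beta,\hat\phi)$. Let

$$
\hat\xi_k:=\underset{\xi\in\mathbb R^L}{\arg\min}\ \sum_{i,t}\hat H^{\mathcal C}_{it}\{x_{it,k}-\mu_{it}(\xi)\}^2+\frac12(v'\xi)^2, \tag{3.7}
$$

and $\hat{\ddot x}_{it,k}:=x_{it,k}-\mu_{it}(\hat\xi_k)$. Form $\hat M$ and $\hat\Lambda^m$ from these five estimated arrays. With a bandwidth $h$ and $\omega(m):=T/(T-m)$, the estimators of CS are

$$
\widehat W:=\frac1{NT}\sum_{i,t}\hat H^{\mathcal C}_{it}\hat{\ddot x}_{it}\hat{\ddot x}_{it}',\qquad \widehat\Sigma:=\frac1{NT}\sum_{i,t}\hat u_{it}^2\hat{\ddot x}_{it}\hat{\ddot x}_{it}',
$$

$$
\widehat B_\alpha^\bullet:=\frac1N\sum_i\Gamma(\hat M_{i+}),\qquad \widehat B_\alpha^\star:=-\frac1N\sum_i\frac{\sum_{m=1}^h\omega(m)\hat\Lambda^m_{i+}}{\hat H^{\mathcal C}_{i+}},\qquad \widehat B_\gamma:=\frac1T\sum_t\Gamma(\hat M_{+t}).
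$$

With $\widehat B_\alpha:=\widehat B^\bullet_\alpha+\widehat B^\star_\alpha$, the debiased estimator is $\tilde\beta:=\hat\beta+\widehat W^{-1}(\widehat B_\alpha/T+\widehat B_\gamma/N)$.

**Theorem 3.2 (Asymptotic Distribution of $\tilde\beta$).** *Let Assumption 3.1 hold, and let the limits in Theorem 3.1 exist. Then $\widehat\Sigma\xrightarrow{p}\overline\Sigma_\infty$ and $\widehat W^{-1}\xrightarrow{p}\overline W_\infty^{-1}$. If also $h\to\infty$ and $h/\sqrt T\to0$, then*

$$
\sqrt{NT}(\tilde\beta-\beta^0)\xrightarrow{d}\mathcal N\big(0,\ \overline W_\infty^{-1}\overline\Sigma_\infty\overline W_\infty^{-1}\big).
$$

See Appendix A for the proof.

**Remark 3.3 (Theorem 3.2).** CS require $h\to\infty$ and $h=o(T^{(\kappa-1)/(2\kappa)})$. Their exponent is below $1/2$, so every such bandwidth is covered.

## 4 Concluding Remarks

The limit theory rests on two estimates. The rescaled Hessian is close to its block-diagonal expectation at the truth, and the gradient at the pilot point is bounded in probability. Missing observations add little to the argument. The response indicator is absorbed into the derivatives of the criterion, and the design condition supplies a lower bound on the curvature. Like CS, we need a smooth criterion, proportional growth of $N$ and $T$, and a spectral gap bounded away from zero.

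## References

Chiang, H. D., A. F. Galvao, C.-M. Wei, and W. B. Wu. 2026. "Two-Way Fixed-Effects Panel Quantile Regression." arXiv:2611.35144.

Cox, D. R., and N. Reid. 1987. "Parameter Orthogonality and Approximate Conditional Inference." *Journal of the Royal Statistical Society B* 49: 1–39.

Czarnowske, D., and A. Stammann. 2025. "(Debiased) Inference for Fixed Effects Estimators with Three-Dimensional Panel and Network Data." arXiv:2512.18678.

Czarnowske, D., and A. Stammann. 2026. "Inference for Fixed Effects Estimators when Panels are Unbalanced." arXiv:2607.10246.

Doukhan, P., and S. Louhichi. 1999. "A New Weak Dependence Condition and Applications to Moment Inequalities." *Stochastic Processes and their Applications* 84: 313–342.

Fernández-Val, I., and M. Weidner. 2016. "Individual and Time Effects in Nonlinear Panel Models with Large N, T." *Journal of Econometrics* 192: 291–312.

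Fernández-Val, I., and M. Weidner. 2018. "Fixed Effects Estimation of Large-T Panel Data Models." *Annual Review of Economics* 10: 109–138.

Hahn, J., and G. Kuersteiner. 2011. "Bias Reduction for Dynamic Nonlinear Panel Models with Fixed Effects." *Econometric Theory* 27: 1152–1191.

Hahn, J., and W. Newey. 2004. "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models." *Econometrica* 72: 1295–1319.

Hall, P., and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application.* Academic Press.

Jochmans, K., and M. Weidner. 2019. "Fixed-Effect Regressions on Network Data." *Econometrica* 87: 1543–1560.

Lancaster, T. 2002. "Orthogonal Parameters and Panel Data." *Review of Economic Studies* 69: 647–666.

Le Cam, L. 1956. "On the Asymptotic Theory of Estimation and Testing Hypotheses." *Proceedings of the Third Berkeley Symposium* 1: 129–156.

Leng, X., J. Mao, and Y. Sun. 2023. "Debiased Inference for Dynamic Nonlinear Panels with Multi-dimensional Heterogeneities." arXiv:2305.03134.

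Neyman, J., and E. L. Scott. 1948. "Consistent Estimates Based on Partially Consistent Observations." *Econometrica* 16: 1–32.

Nickell, S. 1981. "Biases in Dynamic Models with Fixed Effects." *Econometrica* 49: 1417–1426.

Portnoy, S. 1988. "Asymptotic Behavior of Likelihood Methods for Exponential Families when the Number of Parameters Tends to Infinity." *Annals of Statistics* 16: 356–366.

Simons, G., and Y.-C. Yao. 1999. "Asymptotics when the Number of Parameters Tends to Infinity in the Bradley–Terry Model for Paired Comparisons." *Annals of Statistics* 27: 1041–1060.

# Appendix

Assumption 3.1 holds throughout. We fix a realization of $\Phi$ and work under $\mathbb P^\Phi$. Positive constants $c$ and $C$ may depend on this realization, but not on $i,t,m,N,T$. By bounded convergence, conditional statements of the form wpa1, $o_p$, $O_p$, or convergence to a fixed law also hold unconditionally.

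## A Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* We use two results from Appendix C. Proposition C.1 provides a matrix $J=\operatorname{bdiag}(\overline W,J_\phi)$ with $\lambda_{\min}(J)\ge c_J>0$ such that, wpa1 and simultaneously for all $\rho<\varepsilon_0/3$,

$$
\sup_{\mathfrak N(\rho)}|\nabla^2F-J|\le C\rho+O_p(n^{-1/4}). \tag{A.1}
$$

Here we identify $\mathfrak N(\rho)$ with its convex image in the coordinates (3.3). Proposition C.2 gives $|\check\phi|_q=O_p(n^{1/q-1/2})$ for $2\le q\le6$, together with

$$
|\nabla F(\check\theta)|=O_p(1),\qquad \nabla_bF(\check\theta)=U+\sqrt{N/T}\,\overline B_\alpha+\sqrt{T/N}\,\overline B_\gamma+O_p(n^{-1/4}). \tag{A.2}
$$

**# Part 1 (existence, uniqueness, and rates).** By (A.1), there is $\rho_0\in(0,\varepsilon_0/3)$ such that $\nabla^2F\ge(c_J/2)I$ on $\mathfrak N(\rho_0)$ wpa1. Then $F$ has at most one stationary point, and hence at most one local minimizer, in this set.

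Let $R:=1+4|\nabla F(\check\theta)|/c_J=O_p(1)$. The entries of $\Xi$ are bounded by Lemma C.1 (b). Hence the ball $\{|\theta-\check\theta|\le R\}$ lies in $\mathfrak N(\rho_n)$, where

$$
\rho_n:=|\check\phi|_6+CR/\sqrt n=O_p(n^{-1/3}).
$$

Wpa1, $\rho_n\le\rho_0$, and on the boundary of the ball

$$
F(\theta)-F(\check\theta)\ge-|\nabla F(\check\theta)|R+c_JR^2/4>0.
$$

So $F$ has a local minimizer $\hat\theta=(\hat b',\hat\zeta')'$ inside the ball. By (3.3) and $|\Xi|\le C\sqrt n$, the bound $|\hat\theta-\check\theta|=O_p(1)$ gives

$$
|\hat\beta-\beta^0|=O_p(n^{-1}),\qquad|\hat\phi-\phi^0-\check\phi|=O_p(n^{-1/2}).
$$

This proves (3.5).

**# Part 2 (linearization).** Integrate the Hessian along the segment from $\check\theta$ to $\hat\theta$, and apply (A.1) with $\rho=\rho_n$. The segment has length $O_p(1)$, so

$$
0=\nabla F(\hat\theta)=\nabla F(\check\theta)+J(\hat\theta-\check\theta)+O_p(n^{-1/4})
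$$

in Euclidean norm. Since $J$ is block diagonal, the first $K$ rows read $\overline W\hat b=-\nabla_bF(\check\theta)+O_p(n^{-1/4})$. With (A.2), this is (3.6).

**# Part 3 (limit law).** The vector $U$ is the sum of the $N$ independent vectors $n^{-1}(\ddot xu)_{i+}$. By (3.1), $\{\ddot x_{it}u_{it}\}_t$ is a martingale difference sequence, so $U$ has mean zero and variance $\overline\Sigma$. Assumption 3.1 (e) gives $\overline\Sigma\ge c_V\overline W\ge c_Vc_WI_K$. By Lemma C.2 (a),

$$
\sum_i\mathbb E^\Phi\big|n^{-1}(\ddot xu)_{i+}\big|^4\le CN/n^2\to0.
$$

Lyapunov's theorem and the Cramér–Wold device give $\overline\Sigma^{-1/2}U\xrightarrow{d}\mathcal N(0,I_K)$, conditionally and hence unconditionally. Slutsky's theorem, applied unconditionally to (3.6), completes the proof. ∎

*Proof of Theorem 3.2.* Proposition C.3 and $\lambda_{\min}(\overline W)\ge c_W$ give the claims about $\widehat\Sigma$ and $\widehat W^{-1}$. Under the bandwidth condition, they also give

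$$
n(\tilde\beta-\hat\beta)=\overline W^{-1}\big(\sqrt{N/T}\,\overline B_\alpha+\sqrt{T/N}\,\overline B_\gamma\big)+o_p(1).
$$

Adding (3.6) yields $n(\tilde\beta-\beta^0)=-\overline W^{-1}U+o_p(1)$, and Part 3 applies. ∎

## B Notation and Definitions

We set $x_{it}$, $\ddot x_{it}$, $\hat{\ddot x}_{it}$, and $\Psi_{it}$ to zero when $d_{it}=0$, and take $\Psi_{it}\ge1$ otherwise. Vector-valued arrays are treated one component at a time.

For a scalar array $A$, let $D'A\in\mathbb R^L$ stack the sums $A_{i+}$ and $A_{+t}$. Let $\mathbb H(A)$ be the symmetric matrix defined by

$$
\zeta'\mathbb H(A)\zeta=\frac1n\sum_{i,t}A_{it}\,\mu_{it}(\zeta)^2.
$$

Note that $\mathbb H(A)v=0$. Put $J_\phi:=\mathbb H(\bar H)+vv'/n$ and $\Psi^*:=|D'\Psi|_\infty/n$. Since $\mu_{it}(\zeta)^2\le2\zeta_i^2+2\zeta_{N+t}^2$,

$$
\frac1n\sum_{i,t}\Psi_{it}\,\mu_{it}(\zeta)^2\le2\Psi^*|\zeta|^2. \tag{B.1}
$$

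Differentiating in $\beta_k$ produces a factor $x_{it,k}$. Assumption 3.1 (d) therefore gives, for $d_{it}=1$ and all parameters in $\mathfrak N(\rho)$ with $\rho<\varepsilon_0/3$,

$$
\begin{aligned}
(1+|x_{it}|)^j\,|\partial^j_\pi\psi|&\le C\Psi_{it}&&(1\le j\le4),\\
(1+|x_{it}|)\,|\psi_{\mathcal C}^{(j)}|+(1+|x_{it}|)^2\,|\partial_\pi\psi_{\mathcal C}^{(j)}|&\le C\Psi_{it}&&(j=2,3).
\end{aligned} \tag{B.2}
$$

Call $A$ *regular* if $A_{it}$ is a function of $z_{it}$ and $\Phi$, vanishes when $d_{it}=0$, and satisfies $\|A_{it}\|_6\le C$. Regularity is preserved by sums, expectations, and bounded $\Phi$-measurable weights. Lemma C.1 (b) gives $|\ddot x_{it}|\le C(1+|x_{it}|)$. Hence $\Psi$, $\ddot x$, and $H\ddot x\ddot x'$ are regular. So are $u$, $H$, $G$, $H^{\mathcal C}$, $G^{\mathcal C}$, and the products of these five with $\ddot x$.

By (3.1) and independence across units, the $u_{it}$ are centred and uncorrelated across cells.

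## C Statements Required for the Proofs of Theorems 3.1 and 3.2

Let $\chi(m):=(1+m)^{-\varphi/3}$. Because $\varphi>6$, we have $\sum_m(1+m)\chi(m)<\infty$.

**Lemma C.1 (Design).**

*(a) $\bar H_{i+}\ge cn$, $\bar H_{+t}\ge cn$, and $\lambda_{\min}(J_\phi)\ge c$.*

*(b) Problem (3.2) has a unique solution. It satisfies $v'\xi_k^0=0$, $D'\,\overline{H\ddot x_k}=D'\,\overline{H^{\mathcal C}\ddot x_k}=0$, and $|\xi_k^0|_\infty\le C$.*

**Lemma C.2 (Regular Arrays).** *Let $A$ be regular.*

*(a) $\|\tilde A_{i+}\|_4+\|\tilde A_{+t}\|_4\le C\sqrt n$. Moreover, $|D'\tilde A|=O_p(n)$, $|D'\tilde A|_\infty=O_p(n^{3/4})$, and $\Psi^*\le C$ wpa1.*

*(b) $|\mathbb H(\tilde A)|=O_p(n^{-1/4})$.*

*(c) If $P$ is a product of at most two regular arrays, then $\|\tilde P_{i+}\|_2+\|\tilde P_{+t}\|_2\le C\sqrt n$. Moreover, $|\bar\Lambda^m_{it}|\le C\chi(m)$ and $\|\tilde\Lambda^m_{i+}\|_2\le C\sqrt n$.*

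**Lemma C.3 (Pilot Point).** *Let $A$ be regular.*

*(a) $\|\check\alpha_i\|_6+\|\check\gamma_t\|_6\le C/\sqrt n$ and $\|v'\check\phi\|_2\le C$.*

*(b) $\|\sum_iA_{it}\check\alpha_i\|_2+\|\sum_tA_{it}\check\gamma_t\|_2\le C$.*

*(c) If $\bar A=0$, then $\operatorname{Var}^\Phi(\sum_iA_{i+}\check\alpha_i)+\operatorname{Var}^\Phi(\sum_tA_{+t}\check\gamma_t)\le Cn$.*

**Proposition C.1 (Hessian).** *The matrix $J:=\operatorname{bdiag}(\overline W,J_\phi)$ has eigenvalues bounded away from zero and satisfies (A.1).*

**Proposition C.2 (Gradient).** *We have $|\check\phi|_q=O_p(n^{1/q-1/2})$ for $2\le q\le6$, and (A.2) holds.*

**Proposition C.3 (Bias and Variance Estimators).** *The differences $\widehat W-\overline W$, $\widehat\Sigma-\overline\Sigma$, $\widehat B^\bullet_\alpha-\overline B^\bullet_\alpha$, and $\widehat B_\gamma-\overline B_\gamma$ are $O_p(n^{-1/2})$. If $h\to\infty$ and $h/\sqrt T\to0$, then $\widehat B^\star_\alpha-\overline B^\star_\alpha=o_p(1)$.*

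## D Proofs of the Propositions

*Proof of Proposition C.1.* In the coordinates (3.3), the linear index is

$$
\pi_{it}^0+\ddot x_{it}'b/n+\mu_{it}(\zeta)/\sqrt n.
$$

The penalty is $(v'\zeta)^2/(2n)$, because $v'\phi^0=0$ and $v'\Xi=0$. Thus $\nabla^2F(0)$ has diagonal blocks $n^{-2}\sum_{i,t}H_{it}\ddot x_{it}\ddot x_{it}'$ and $\mathbb H(H)+vv'/n$. Its off-diagonal block has columns $n^{-3/2}D'(H\ddot x_k)$.

By (3.1) and Lemma C.1 (b), the expectation of this matrix is $J$. Assumption 3.1 (e) and Lemma C.1 (a) give the eigenvalue bound. By Lemma C.2 (a) and (b), each block is within $O_p(n^{-1/4})$ of its expectation.

On $\mathfrak N(\rho)$, the index differs from $\pi^0_{it}$ by at most $2\rho(1+|x_{it}|)$. By (B.2), $s_{it}\partial^2_\pi\psi$ then differs from $H_{it}$ by at most $C\rho\Psi_{it}(1+|x_{it}|)^{-2}$. The quadratic form of $\nabla^2F-\nabla^2F(0)$ at a unit vector $(b',\zeta')'$ is therefore bounded in absolute value by

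$$
C\rho\sum_{i,t}\Psi_{it}\Big\{\frac{|b|^2}{n^2}+\frac{\mu_{it}(\zeta)^2}{n}\Big\}\le C\rho\,\Psi^*,
$$

where we used (B.1). Since $\Psi^*\le C$ wpa1, (A.1) follows. ∎

*Proof of Proposition C.2.* Lemma C.3 (a) gives $\mathbb E^\Phi|\check\phi|_q^q\le Cn^{1-q/2}$, which proves the first claim. In particular, $|\check\phi|_\infty=o_p(1)$, so the Taylor expansions below are valid wpa1. Let $\Delta_{it}:=\check\alpha_i+\check\gamma_t$. Then $\|\Delta_{it}\|_6\le C/\sqrt n$.

**# Part 1 (the effects).** By (3.4), $u_{i+}+H_{i+}\check\alpha_i=\tilde H_{i+}\check\alpha_i$. A first-order expansion of $\partial_\pi\psi$ therefore gives

$$
\sqrt n\,\Big|\frac{\partial F(\check\theta)}{\partial\zeta_i}\Big|\le|\tilde H_{i+}\check\alpha_i|+\Big|\sum_tH_{it}\check\gamma_t\Big|+|v'\check\phi|+C\sum_t\Psi_{it}\Delta_{it}^2.
$$

Each term on the right has bounded $\|\cdot\|_2$-norm. For the first, use $\|\tilde H_{i+}\|_4\|\check\alpha_i\|_4\le C$. For the next two, use Lemma C.3 (b) and (a). For the last, use $\|\Psi_{it}\Delta_{it}^2\|_2\le\|\Psi_{it}\|_6\|\Delta_{it}\|_6^2\le C/n$.

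The same bounds hold for the period coordinates, with $i$ and $t$ exchanged. There are $L\le Cn$ coordinates, so $|\nabla_\zeta F(\check\theta)|^2=O_p(1)$.

**# Part 2 (the slopes).** Fix a component of $\ddot x$, and let $P:=\ddot xH$ and $Q:=\ddot xG$. A second-order expansion gives

$$
n\nabla_bF(\check\theta)=nU+\sum_{i,t}P_{it}\Delta_{it}+\frac12\sum_{i,t}Q_{it}\Delta_{it}^2+O_p(\sqrt n).
$$

Indeed, by (B.2) the remainder is at most $C\sum_{i,t}\Psi_{it}|\Delta_{it}|^3$, which has expectation $O(\sqrt n)$.

Two parts of the quadratic term are negligible. By Lemma C.2 (b) and Lemma C.3 (a) and (b),

$$
\sum_{i,t}\tilde Q_{it}\Delta_{it}^2=n\,\check\phi'\mathbb H(\tilde Q)\check\phi=O_p(n^{3/4}),\qquad \Big\|\sum_i\check\alpha_i\sum_t\bar Q_{it}\check\gamma_t\Big\|_1\le C\sqrt n.
$$

Also, $D'\bar P=0$ by Lemma C.1 (b). Hence

$$
n\nabla_bF(\check\theta)=nU+V_\alpha+V_\gamma+O_p(n^{3/4}),
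$$

where

$$
V_\alpha:=\sum_i\big(\tilde P_{i+}+\tfrac12\bar Q_{i+}\check\alpha_i\big)\check\alpha_i,\qquad V_\gamma:=\sum_t\big(\tilde P_{+t}+\tfrac12\bar Q_{+t}\check\gamma_t\big)\check\gamma_t.
$$

The bracket in $V_\alpha$ is a row sum of the centred regular array $\tilde P_{it}-u_{it}\bar Q_{i+}/(2\bar H_{i+})$. The bracket in $V_\gamma$ is a column sum of the centred regular array $\tilde P_{it}-u_{it}\bar Q_{+t}/(2\bar H_{+t})$. By Lemma C.3 (c), $V_\alpha$ and $V_\gamma$ are within $O_p(\sqrt n)$ of their means. The scores are uncorrelated and the units are independent, so

$$
\begin{aligned}
\mathbb E^\Phi V_\alpha&=\sum_i\Big\{-\frac{\sum_{t,t'}\mathbb E^\Phi[P_{it'}u_{it}]}{\bar H_{i+}}+\frac{\bar Q_{i+}\sum_t\mathbb E^\Phi[u_{it}^2]}{2\bar H_{i+}^2}\Big\},\\
\mathbb E^\Phi V_\gamma&=\sum_t\Big\{-\frac{\sum_i\mathbb E^\Phi[P_{it}u_{it}]}{\bar H_{+t}}+\frac{\bar Q_{+t}\sum_i\mathbb E^\Phi[u_{it}^2]}{2\bar H_{+t}^2}\Big\}.
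\end{aligned}
$$

By (3.1), $\mathbb E^\Phi[P_{it'}u_{it}]$ is zero for $t'<t$ and equals $\bar\Lambda_{it'}^{t'-t}$ for $t'>t$. Likewise, $\bar Q_{it}=\mathbb E^\Phi[\ddot x_{it}G^{\mathcal C}_{it}]$. The two means are therefore $N\overline B_\alpha$ and $T\overline B_\gamma$. Dividing by $n$ gives the expansion in (A.2).

Finally, $\|U\|_2\le C$ because its summands are centred and uncorrelated. The terms $\overline B_\alpha$ and $\overline B_\gamma$ are bounded, by $|\bar M_{it}|\le C$ and Lemmas C.1 (a) and C.2 (c). Together with Part 1, this gives $|\nabla F(\check\theta)|=O_p(1)$. ∎

*Proof of Proposition C.3.* We may use (3.5), because the proof of Theorem 3.1 does not rely on this proposition. For an array $A$, let $[A]_p:=(n^{-2}\sum_{i,t}|A_{it}|^p)^{1/p}$.

**# Part 1 (the factors).** We show that each $A\in\{u,H,H^{\mathcal C},G^{\mathcal C},\ddot x\}$ satisfies

$$
[A]_6+[\hat A]_6=O_p(1),\qquad[\hat A-A]_2=O_p(n^{-1/2}). \tag{D.1}
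$$

Let $e_{it}:=|\hat\beta-\beta^0|+|\mu_{it}(\hat\phi-\phi^0)|$. By (3.5) with $q=6$, we have $\max_{i,t}e_{it}=o_p(1)$ and $[\Psi e]_2\le[\Psi]_6[e]_6=O_p(n^{-1/2})$. For the first four arrays, (B.2) gives $|\hat A_{it}|\le C\Psi_{it}$ and $|\hat A_{it}-A_{it}|\le C\Psi_{it}e_{it}$ wpa1. This proves (D.1) for them.

For $\ddot x$, let $\hat J_\phi:=\mathbb H(\hat H^{\mathcal C})+vv'/n$. By (B.1) and Lemma C.2,

$$
|\hat J_\phi-J_\phi|\le|\mathbb H(\tilde H^{\mathcal C})|+C\Psi^*\max_{i,t}e_{it}=o_p(1).
$$

So $\lambda_{\min}(\hat J_\phi)\ge c$ wpa1. Its diagonal entries then show that

$$
\min_i\hat H^{\mathcal C}_{i+}\ge cn,\qquad\min_t\hat H^{\mathcal C}_{+t}\ge cn\qquad\text{wpa1}. \tag{D.2}
$$

As in the proof of Lemma C.1 (b), problem (3.7) has a unique solution wpa1, with $v'\hat\xi_k=0$. Its normal equations can be written as

$$
n\hat J_\phi(\hat\xi_k-\xi_k^0)=D'(H^{\mathcal C}\ddot x_k)+D'\{(\hat H^{\mathcal C}-H^{\mathcal C})\ddot x_k\}.
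$$

The first term is centred by Lemma C.1 (b), and so has norm $O_p(n)$ by Lemma C.2 (a). By (B.2) and the Cauchy–Schwarz inequality, the second has norm at most $Cn^{3/2}[\Psi e]_2=O_p(n)$. Hence $|\hat\xi_k-\xi_k^0|=O_p(1)$. It follows that $[\hat{\ddot x}-\ddot x]_2=O_p(n^{-1/2})$ and that $|\hat{\ddot x}_{it}|\le O_p(1)(1+|x_{it}|)$ uniformly over cells. This completes (D.1).

**# Part 2 (contemporaneous terms).** Let $P$ be a product of at most four arrays from (D.1). Replace one factor at a time by its estimate, and use Hölder's inequality with $\frac12+\frac16+\frac16+\frac16=1$. This gives

$$
[\hat P-P]_1=O_p(n^{-1/2}). \tag{D.3}
$$

Each component $P$ of $M$, $H^{\mathcal C}\ddot x\ddot x'$, or $u^2\ddot x\ddot x'$ has this form. Each is also a product of at most two regular arrays. So (D.3) and Lemma C.2 (c) give

$$
n^{-2}\,|D'(\hat P-\bar P)|_1=O_p(n^{-1/2}). \tag{D.4}
$$

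This proves the claims for $\widehat W$ and $\widehat\Sigma$.

The function $\Gamma$ is homogeneous of degree zero, so we may evaluate it at $\hat f:=\hat M_{i+}/n$ and $\bar f:=\bar M_{i+}/n$. Here $|\bar f|\le C$, and both fourth components are at least $c$ by (D.2) and Lemma C.1 (a). Writing $\hat f_2\hat f_3-\bar f_2\bar f_3=\hat f_2(\hat f_3-\bar f_3)+(\hat f_2-\bar f_2)\bar f_3$, we obtain

$$
|\Gamma(\hat f)-\Gamma(\bar f)|\le C(1+|\hat f_2|)\,|\hat f-\bar f|.
$$

By Part 1 and (B.2), $|\hat f_2|\le O_p(1)\Psi^*$ uniformly in $i$. Averaging over $i$ and using (D.4) proves the claim for $\widehat B^\bullet_\alpha$. The same argument with column sums proves it for $\widehat B_\gamma$.

**# Part 3 (lag terms).** Lagging an array does not increase $[\,\cdot\,]_p$. The proof of (D.3) thus gives $\max_m[\hat\Lambda^m-\Lambda^m]_1=O_p(n^{-1/2})$. Let

$$
\hat S_i:=\sum_{m=1}^h\omega(m)\hat\Lambda^m_{i+},\qquad\bar S_i:=\sum_{m=1}^{T-1}\bar\Lambda^m_{i+}.
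$$

Eventually, $0\le\omega(m)-1\le2h/T\le1$ for all $m\le h$. By Lemma C.2 (c), $|\bar S_i|\le Cn$ and

$$
\begin{aligned}
\frac1{n^2}\sum_i|\hat S_i-\bar S_i|&\le2\sum_{m=1}^h\Big\{[\hat\Lambda^m-\Lambda^m]_1+\frac1{n^2}\sum_i|\tilde\Lambda^m_{i+}|\Big\}+\frac{Ch}T+C\sum_{m>h}\chi(m)\\
&=O_p(h/\sqrt n)+o(1)=o_p(1).
\end{aligned}
$$

By (D.2) and (D.4), wpa1,

$$
|\widehat B^\star_\alpha-\overline B^\star_\alpha|\le\frac C{n^2}\sum_i\big\{|\hat S_i-\bar S_i|+|\hat H^{\mathcal C}_{i+}-\bar H_{i+}|\big\}=o_p(1).\qquad\blacksquare
$$

## E Verifying the Implied Regularity Conditions

### E.1 Proof of Lemma C.1

**# (a)** The bounds on the sums follow from Assumption 3.1 (e) and (f). The eigenvalue bound is the connectivity calculation of CS.

Let $\zeta\perp v$, and obtain $\zeta^*$ by reversing the signs of its last $T$ entries. Then $\zeta^*$ is orthogonal to the vector $\iota$ of ones. The variational characterization of $\lambda_2$ and $\mathcal D\ge cnI_L$ give

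$$
\sum_{i,t}d_{it}\mu_{it}(\zeta)^2=\zeta^{*\prime}(\mathcal D-\mathbb A)\zeta^*\ge c_\lambda\min_{a\in\mathbb R}(\zeta^*-a\iota)'\mathcal D(\zeta^*-a\iota)\ge cn|\zeta|^2.
$$

Since $\bar H_{it}\ge c_Hd_{it}$, we have $\zeta'J_\phi\zeta\ge c|\zeta|^2$. The remaining direction $v$ is an eigenvector of $J_\phi$ with eigenvalue $L/n\ge2$.

**# (b)** The sum of squares in (3.2) is strictly convex on $v^\perp$ by (a), and it is constant along $v$. So the minimizer is unique, the penalty vanishes there, and the weighted residuals have zero row and column sums. With (3.1), this gives the stated identities.

They imply $nJ_\phi\xi^0_k=D'\,\overline{Hx_k}$. Every entry on the right is at most $Cn$ in absolute value. Thus $|\xi_k^0|\le C\sqrt n$, and so $|\xi_k^0|_1\le Cn$. The $i$-th normal equation now gives

$$
\bar H_{i+}|\xi^0_{k,i}|=\Big|\sum_t\mathbb E^\Phi[H_{it}x_{it,k}]-\sum_t\bar H_{it}\xi^0_{k,N+t}\Big|\le Cn.
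$$

Hence $|\xi^0_{k,i}|\le C$. The period equations bound the other entries in the same way. ∎

### E.2 Proof of Lemma C.2

Let $Y$ and $Y'$ be products of entries from row $i$ of regular arrays, with at most four factors in total. Suppose that every date in $Y'$ exceeds every date in $Y$ by at least $m\ge0$. Then

$$
|\operatorname{Cov}^\Phi(Y,Y')|\le C\chi(m). \tag{E.1}
$$

Indeed, a product of $j$ entries has bounded $\|\cdot\|_{6/j}$-norm. For $m\ge1$, Lemma F.1 therefore applies with an exponent of at least $1-4/6=1/3$. For $m=0$, use Hölder's inequality.

**# (a)** The column bound follows from independence and Lemma F.2. For the rows, we use the largest-gap argument (see Doukhan and Louhichi 1999).

Take $t_1\le\dots\le t_4$, and split the product $\tilde A_{it_1}\cdots\tilde A_{it_4}$ at the largest gap $m$ between consecutive dates. Unless the split is in the middle, one of the two pieces has mean zero. So (E.1) gives

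$$
|\mathbb E^\Phi[\tilde A_{it_1}\cdots\tilde A_{it_4}]|\le C\chi(m)+C\chi(t_2-t_1)\chi(t_4-t_3).
$$

At most $3T(1+m)^2$ such quadruples have largest gap $m$. Hence

$$
\mathbb E^\Phi[\tilde A_{i+}^4]\le CT\sum_{m<T}(1+m)^2\chi(m)+CT^2\le CT^2.
$$

Summing over rows and columns gives $\mathbb E^\Phi|D'\tilde A|^2\le Cn^2$ and $\mathbb E^\Phi|D'\tilde A|_4^4\le Cn^3$. Markov's inequality yields both rates. Taking $A=\Psi$ gives $\Psi^*\le C+O_p(n^{-1/4})$.

**# (b)** The matrix $n\mathbb H(\tilde A)$ is $\operatorname{diag}(D'\tilde A)$ plus off-diagonal blocks $\tilde A$ and $\tilde A'$, where $\tilde A$ is viewed as an $N\times T$ matrix. The diagonal part has norm $O_p(n^{3/4})$ by (a). So do the other blocks, because independence across $i$ and (E.1) give

$$
\mathbb E^\Phi|\tilde A|^4\le\sum_{t,t'}\mathbb E^\Phi\Big[\Big(\sum_i\tilde A_{it}\tilde A_{it'}\Big)^2\Big]\le C\sum_{t,t'}\{N+N^2\chi(|t-t'|)^2\}\le Cn^3.
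$$

**# (c)** For $P$, sum (E.1) along a row, and use independence along a column. The bound on $\bar\Lambda^m_{it}$ follows from (E.1) because $u$ is centred.

For the variance of $\Lambda^m_{i+}$, we distinguish two cases, as CS do. If $j>m$, then (E.1) bounds the covariance of $\Lambda^m_{it}$ and $\Lambda^m_{i(t+j)}$ by $C\chi(j-m)$. If $0\le j\le m$, the centred factor $u_{i(t-m)}$ precedes the other three factors by at least $j$ periods. In absolute value, the mean of the product is then at most $C\chi(j)$, and the product of the means is at most $C\chi(m)\le C\chi(j)$. Summing over $t$ and $j$ gives a variance of at most $CT$. ∎

### E.3 Proof of Lemma C.3

**# (a)** The scores are martingale differences along each row and independent along each column. Lemmas F.2 and C.1 (a) give the first bound. For the second, $v'\check\phi$ is a linear combination of $n^2$ uncorrelated scores with coefficients of order $1/n$.

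**# (b)** The variables $A_{it}\check\alpha_i$ are independent across $i$. Their second moments are $O(1/n)$ by (a). Their means, $-\sum_{t'}\operatorname{Cov}^\Phi(A_{it},u_{it'})/\bar H_{i+}$, are $O(1/n)$ by (E.1). This proves the first bound.

For the second, write

$$
\sum_tA_{it}\check\gamma_t=\sum_{j=1}^NZ_{ij},\qquad Z_{ij}:=-\sum_t\frac{A_{it}u_{jt}}{\bar H_{+t}}.
$$

The triangle inequality gives $\|Z_{ii}\|_2\le C$. For $j,j'\ne i$, independence gives

$$
\mathbb E^\Phi[A_{it}u_{jt}A_{it'}u_{j't'}]=\mathbb E^\Phi[A_{it}A_{it'}]\,\mathbb E^\Phi[u_{jt}u_{j't'}],
$$

which is zero unless $(j,t)=(j',t')$. So, for fixed $i$, the $Z_{ij}$ with $j\ne i$ are orthogonal and satisfy $\|Z_{ij}\|_2^2\le C/n$. The second bound follows.

**# (c)** The variables $A_{i+}\check\alpha_i$ are independent. Their second moments are bounded, by (a) and Lemma C.2 (a). This proves the first variance bound.

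For the second, we separate equal and distinct units, as in CS:

$$
\sum_tA_{+t}\check\gamma_t=\sum_iZ_{ii}+\sum_{i\ne j}Z_{ij}.
$$

The $Z_{ii}$ are independent, so the first sum has variance at most $Cn$. In the second, $\mathbb E^\Phi[Z_{ij}Z_{i'j'}]=0$ unless $\{i,j\}=\{i',j'\}$, because otherwise some unit contributes a single centred factor. Its second moment is therefore at most $2\sum_{i\ne j}\|Z_{ij}\|_2^2\le Cn$. ∎

## F Preliminary Lemmas

Both results are classical. We apply them under $\mathbb P^\Phi$.

**Lemma F.1 (Davydov's Inequality).** *Let $Y$ and $Y'$ be measurable with respect to two sigma-algebras with strong mixing coefficient $a$. If $p,p'>1$ and $1/p+1/p'<1$, then*

$$
|\operatorname{Cov}(Y,Y')|\le8\,a^{1-1/p-1/p'}\|Y\|_p\|Y'\|_{p'}.
$$

*Proof.* See Hall and Heyde (1980, Corollary A.2). ∎

**Lemma F.2 (Burkholder's Inequality).** *For each $p\ge2$ there is a constant $C_p$ such that every finite martingale difference sequence $\{Y_j\}$ satisfies*

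$$
\Big\|\sum_jY_j\Big\|_p\le C_p\Big(\sum_j\|Y_j\|_p^2\Big)^{1/2}.
$$

*Proof.* Theorem 2.10 of Hall and Heyde (1980) bounds the left side by $C_p\|\sum_jY_j^2\|_{p/2}^{1/2}$. Now apply Minkowski's inequality. ∎
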